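# Fully Modified Estimation, Simulated Inference, and One Summation by Parts: A Short Proof for Distributional Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the long-run relation between a density-valued response and an integrated predictor vector rests on a limit theorem of Nam and Seo (2026). It states that their fully modified estimator is superconsistent, that its projections converge to Brownian functionals, and that these limits can be simulated from estimated covariance operators. We give a short, self-contained proof that treats the models with and without an intercept together. One summation by parts yields both the limit of the sample cross moment and the consistency of the kernel estimators. A trace computation then validates the simulation. The proof needs no external theorem on long-run covariance estimation, no separate argument for the operator-norm rate, and no eigenvector perturbation bounds. It also shows that four of the original hypotheses can be dropped and that the estimator converges weakly in Hilbert–Schmidt norm.

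*Keywords:* cointegration; functional time series; fully modified least squares; martingale approximation; long-run covariance.

## 1 Introduction

Standard proofs for fully modified least squares treat two objects separately. The cross moment between the integrated regressor and the disturbance converges to a stochastic integral plus a bias, and a kernel estimator converges to that bias (Phillips and Hansen, 1990; Phillips, 1995). A functional response adds two tasks: controlling the estimation error in norm, and simulating an infinite-dimensional Brownian motion from an estimated covariance operator. We ask how much separate machinery these four tasks require.

Nam and Seo (2026), henceforth NS, develop the functional theory to relate temperature-anomaly densities to anthropogenic forcing. Their confidence intervals and common-response test rest on a result in two parts, which we call the *main theorem*. The first part gives the rate and limit of the estimator (their Theorem F.1, or E.1 without an intercept). The second validates the simulated approximation to that limit (their Theorem F.2, or E.2).

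Their proof uses a different tool for each task. The cross-moment limit is assumed, projection by projection. Kernel consistency is obtained from a theorem of Horváth et al. (2013), a one-sided analogue of it, and further moment bounds. The operator-norm rate is deduced from a lemma on random operators in Seo (2024). The longest step concerns the simulation. It sums perturbation bounds over a growing number of estimated eigenvectors and then compares the simulated and population stochastic integrals. This requires a convergence rate for the covariance estimators, polynomial decay and spacing of the eigenvalues, and a slowly growing truncation level.

We replace these tools with two observations. First, the cross moment and the one-sided kernel estimator are the same sum with different weights. One summation by parts writes each as the one-sided long-run covariance plus a martingale. The martingale converges to the stochastic integral in the first case and vanishes in the second. The calculation takes place in a Hilbert norm, so the operator-norm rate needs no further work. Second, the limit is Gaussian given the regressor path, and a Brownian motion depends continuously on the square root of its covariance operator. Convergence of traces therefore suffices for the simulation. The assumed cross-moment limit, the covariance rate, the eigenvalue conditions, and the growth restriction on the truncation level are never used.

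The individual devices have precedents. The martingale decomposition is due to Gordin (1969), and Hansen (1992) combines it with summation by parts to identify the bias in finite-dimensional cross moments. Step-function approximation of martingale integrals follows Chan and Wei (1988) and Kurtz and Protter (1991). Liu and Wu (2010), Atchadé (2011), and van Delft (2020) use martingale approximations to obtain finer results on lag-window estimators than we need. Conditional normality is the basis of inference in Phillips and Hansen (1990). Upgrading operator convergence through traces is classical (Grümm, 1973), and NS themselves use a square-root coupling for the critical values of their specification tests. Our contribution is to reduce the main theorem to one identity and one trace bound.

Section 2 describes the estimator, the simulation, and the result, and Section 3 concludes. The Supplementary Appendix gives the assumptions, formal statements, and complete proofs. The main theorem appears there as Theorems B.1 and B.2. The limits of the specification tests (Theorem D.1 of NS) follow as a by-product.

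## 2 Statistical framework

### 2.1 Model and notation

Let $\mathcal H_Y$ be a real separable Hilbert space, such as the space of centered log-ratio transforms of densities. The model is

$$Y_t=\beta_0+B\mathbf x_t+U_t,\qquad t=1,\dots,T,$$

where $\mathbf x_t\in\mathbb R^d$ is integrated and $B:\mathbb R^d\to\mathcal H_Y$ is linear. *Between-cointegration* means that $U_t$ is stationary. Set $\iota=1$ if an intercept is fitted, and set $\iota=0$ and $\beta_0=0$ otherwise. For a sequence $a_t$ with sample mean $\bar a_T$ and a path $f$ on $[0,1]$, write

$$\tilde a_t=a_t-\iota\bar a_T,\qquad \tilde f(r)=f(r)-\iota\int_0^1f(u)\,du.$$

As in NS, $a\otimes b=\langle a,\cdot\rangle b$. Let $Z_t=(\Delta\mathbf x_t,U_t)\in\mathcal H=\mathbb R^d\times\mathcal H_Y$, and define

$$\Gamma_j=\mathbb E[Z_0\otimes Z_j],\qquad \Omega^+=\sum_{j\ge0}\Gamma_j,\qquad \Omega=\sum_{j\in\mathbb Z}\Gamma_j.$$

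An operator $K$ on $\mathcal H$ has blocks $K_{\mathbf{xx}},K_{U\mathbf x},K_{\mathbf xU},K_{UU}$, and $K_{Z\mathbf x}:\mathbb R^d\to\mathcal H$ denotes its first block column. Let $W=(W_{\mathbf x},W_U)$ be a Brownian motion with covariance $\Omega$, and put

$$L=\Omega_{U\mathbf x}\Omega_{\mathbf{xx}}^{-1},\qquad \Sigma=\Omega_{UU}-L\Omega_{\mathbf xU},\qquad W_{U|\mathbf x}=W_U-LW_{\mathbf x},\qquad J=\int_0^1\tilde W_{\mathbf x}\otimes\tilde W_{\mathbf x}\,dr.$$

The operator $\Sigma$ is denoted $\Omega_{U|\mathbf x}$ in NS. Centered stochastic integrals are defined by $\int_0^1\tilde W_{\mathbf x}\otimes dW=\int_0^1W_{\mathbf x}\otimes dW-\iota(\int_0^1W_{\mathbf x}\,dr)\otimes W(1)$.

### 2.2 Estimation under between-cointegration

The estimator of NS is built in three steps. An inverse that fails to exist is set to zero, which happens with probability tending to zero.

**Step 1: Least-squares residuals.** With $\hat C=T^{-1}\sum_t\tilde{\mathbf x}_t\otimes\tilde{\mathbf x}_t$, let

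$$\check B=\Big(T^{-1}\sum_t\tilde{\mathbf x}_t\otimes\tilde Y_t\Big)\hat C^{-1},\qquad \check U_t=\tilde Y_t-\check B\tilde{\mathbf x}_t,\qquad \check Z_t=(\Delta\mathbf x_t,\check U_t).$$

**Step 2: Kernel estimators.** For a kernel $\mathrm k$ and bandwidth $h$, put $k_j=\mathrm k(j/h)$ and

$$\hat\Omega^+=\frac1T\sum_{1\le s\le t\le T}k_{t-s}\,\check Z_s\otimes\check Z_t,\qquad \hat\Omega=\frac1T\sum_{s,t=1}^Tk_{t-s}\,\check Z_s\otimes\check Z_t.$$

Define $\hat L$ and $\hat\Sigma$ from $\hat\Omega$ as $L$ and $\Sigma$ are defined from $\Omega$.

**Step 3: The fully modified estimator.** Set

$$\hat B=\Big\{\frac1T\sum_t\tilde{\mathbf x}_t\otimes(\tilde Y_t-\hat L\Delta\mathbf x_t)-(\hat\Omega^+_{U\mathbf x}-\hat L\hat\Omega^+_{\mathbf{xx}})\Big\}\hat C^{-1}.\tag{2.1}$$

Theorem B.1 shows that $T(\hat B-B)$ converges weakly, as a random operator, to

$$\mathcal Z=\Big(\int_0^1\tilde W_{\mathbf x}\otimes dW_{U|\mathbf x}\Big)J^{-1}.\tag{2.2}$$

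### 2.3 Simulation-based inference

Let $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of $\hat\Sigma$, with eigenvalues in decreasing order, and let $\hat\Sigma_M=\sum_{j\le M}\hat\lambda_j\hat v_j\otimes\hat v_j$. Given the sample, NS draw independent Brownian motions $\hat W_{\mathbf x}$ and $\hat W_{U|\mathbf x}$ with covariances $\hat\Omega_{\mathbf{xx}}$ and $\hat\Sigma_M$. Substituting these paths into $J$ and (2.2) gives $\hat J$ and $\hat{\mathcal Z}$. Quantiles of $\langle\hat{\mathcal Z}v,w\rangle$ are then used to form intervals for $\langle Bv,w\rangle$. Theorem B.2 shows that the simulated law is consistent whenever $M\to\infty$.

## 3 Concluding remarks

The fully modified correction works because the cross moment and the kernel estimator leave the same term after summation by parts. The simulation works because the estimated covariance operator converges together with its trace. Neither fact involves the spacing of eigenvalues.

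This has a practical consequence. NS take $M\approx\sqrt{T/h}$ in their application and describe the choice as heuristic. As a sequence it violates their growth condition, but it is covered by Theorem B.2, as is using no truncation at all. We have not revisited their empirical analysis or the calibration of their specification tests.

# Supplementary Appendix

## A Mathematical preliminaries

### A.1 Conventions and assumptions

Operators carry the Hilbert–Schmidt norm unless the operator norm $\|\cdot\|_{\rm op}$ or the trace norm is named. Thus $\|a\otimes b\|=\|a\|\|b\|$. We write $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$ for $p=2,4$, and $\|f\|_\infty=\sup_r\|f(r)\|$ for paths. Let $S_t=\sum_{s=1}^tZ_s$ and $W_T(r)=T^{-1/2}S_{\lfloor Tr\rfloor}$.

We use the ergodic theorem, the continuous mapping theorem, Doob's inequality, and the following approximation principle (Billingsley, 1999, Theorem 3.2). In a separable metric space, suppose that $\xi_{T,n}\Rightarrow\xi_n$ for each $n$, that $\xi_n\Rightarrow\xi$, and that $\lim_n\limsup_T\mathbb P\{\operatorname{dist}(\zeta_T,\xi_{T,n})>\varepsilon\}=0$ for every $\varepsilon>0$. Then $\zeta_T\Rightarrow\xi$.

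**Assumption A.1.**

(i) $Z_t=\mathfrak F(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $\mathfrak F$ and i.i.d. $\epsilon_t$, with $\mathbb EZ_0=0$ and $\|Z_0\|_4<\infty$. With $\mathcal F_t=\sigma(\epsilon_s:s\le t)$, the numbers $\theta_m=\|\mathbb E[Z_m\mid\mathcal F_0]\|_4$, $m\ge0$, are summable.

(ii) $W_T\Rightarrow W$ in the Skorohod space, $\Omega_{\mathbf{xx}}$ is positive definite, and $\mathbf x_0=o_p(\sqrt T)$.

(iii) The kernel $\mathrm k:\mathbb R\to[-1,1]$ is even, Lipschitz, nonnegative definite, and zero outside $(-1,1)$, with $\mathrm k(0)=1$. The bandwidth satisfies $h\to\infty$ and $h/\sqrt T\to0$.

These conditions follow from Assumption E.1 of NS when $\iota=0$, and from their Assumption F.1 when $\iota=1$. Part (ii) is assumed there. So is part (iii), since a compactly supported $C^2$ kernel is Lipschitz. For part (i), let $Z_m'$ be $Z_m$ with $\epsilon_0,\epsilon_{-1},\dots$ replaced by independent copies. Then $\mathbb E[Z_m'\mid\mathcal F_0]=0$, so $\theta_m\le\|Z_m-Z_m'\|_4$. This is summable under the $L^4$-$m$-approximability that NS assume.

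### A.2 Summation by parts

Define

$$\eta_t=\sum_{m\ge1}\mathbb E[Z_{t+m}\mid\mathcal F_t],\qquad D_t=Z_t+\eta_t-\eta_{t-1}.\tag{A.1}$$

The series converges in $L^4$, and $(Z_t,\eta_t,D_t)$ is adapted, stationary, and ergodic. Since $\mathbb E[Z_t+\eta_t\mid\mathcal F_{t-1}]=\eta_{t-1}$, the $D_t$ are martingale differences. Orthogonality therefore gives, for any adapted $V_t$ with finite fourth moments,

$$\mathbb E\Big\|\sum_tV_{t-1}\otimes D_t\Big\|^2\le\sum_t\mathbb E\big[\|V_{t-1}\|^2\|D_t\|^2\big].\tag{A.2}$$

For $j\ge0$, the operator $\Gamma_j=\mathbb E[Z_0\otimes\mathbb E(Z_j\mid\mathcal F_0)]$ has trace norm at most $\|Z_0\|_2\theta_j$. Hence the series for $\Omega^+$ and $\Omega$ converge in trace norm, and for constants $c_s$,

$$\Omega^+=\mathbb E[Z_0\otimes(Z_0+\eta_0)],\qquad \Big\|\sum_sc_sZ_s\Big\|_2^2=\sum_{s,t}c_sc_t\operatorname{tr}\Gamma_{t-s}\le C\sum_sc_s^2,\tag{A.3}$$

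where $C=\sum_j|\operatorname{tr}\Gamma_j|$.

**Lemma 1.** *Suppose that Assumption A.1(i) holds. Let $X_0=0,X_1,\dots,X_T$ be random elements of $\mathcal H$, possibly depending on $T$, with $\max_{t\le T}\|\Delta X_t-Z_t\|_2\to0$. Then*

$$\frac1T\sum_{t=1}^T(X_{t-1}+Z_t)\otimes Z_t=\Omega^++\frac1T\sum_{t=1}^TX_{t-1}\otimes D_t+o_p(1).$$

*Proof.* By (A.1) and summation by parts,

$$\sum_tX_{t-1}\otimes(Z_t-D_t)=\sum_tX_{t-1}\otimes(\eta_{t-1}-\eta_t)=\sum_t\Delta X_t\otimes(\eta_t-\eta_T).$$

The two sums in the statement therefore differ by

$$\sum_tZ_t\otimes(Z_t+\eta_t)+\sum_t(\Delta X_t-Z_t)\otimes(\eta_t-\eta_T)-S_T\otimes\eta_T.$$

The first term is $T\Omega^++o_p(T)$ by the ergodic theorem and (A.3). By Cauchy–Schwarz and (A.3), the other two have expected norms $o(T)$ and $O(\sqrt T)$. ∎

## B Inference for the model with or without an intercept

### B.1 The estimator and its asymptotic properties

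We apply Lemma 1 twice, first with unit weights and then with kernel weights. Let

$$A_T=\frac1T\sum_t\tilde{\mathbf x}_t\otimes Z_t,\qquad J_T=T^{-1}\hat C,\qquad A=\int_0^1\tilde W_{\mathbf x}\otimes dW+\Omega^+_{Z\mathbf x}.$$

Write $A_{T,U}$ and $A_U$ for the $\mathcal H_Y$-components of $A_T$ and $A$. For either value of $\iota$,

$$\tilde Y_t=B\tilde{\mathbf x}_t+\tilde U_t,\qquad \sum_t\tilde{\mathbf x}_t\otimes\tilde U_t=\sum_t\tilde{\mathbf x}_t\otimes U_t.\tag{B.1}$$

Hence, whenever $J_T$ is invertible,

$$\check U_t=\tilde U_t-T^{-1}A_{T,U}J_T^{-1}\tilde{\mathbf x}_t.\tag{B.2}$$

**Proposition 1** (Unit weights). *Under Assumption A.1(i)–(ii), $(W_T,A_T,J_T)\Rightarrow(W,A,J)$, the matrix $J$ is almost surely invertible, and $\max_{t\le T}\|\check U_t-U_t\|=O_p(T^{-1/2})$.*

*Proof.* Lemma 1 with $X_t=S_t$ gives

$$\frac1T\sum_tS_t\otimes Z_t=\Omega^++N_T+o_p(1),\qquad N_T=\frac1T\sum_tS_{t-1}\otimes D_t.\tag{B.3}$$

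We compare $N_T$ with the Riemann sum $R_n(W_T)$, where

$$R_n(f)=\sum_{i=0}^{n-1}f(i/n)\otimes\{f((i+1)/n)-f(i/n)\}.$$

Put $t_i=\lfloor iT/n\rfloor$, and set $V_{t-1}=T^{-1/2}(S_{t-1}-S_{t_i})$ for $t_i<t\le t_{i+1}$. Over this block the $D_t$ sum to $S_{t_{i+1}}-S_{t_i}+\eta_{t_{i+1}}-\eta_{t_i}$. Thus, for fixed $n$,

$$N_T=R_n(W_T)+T^{-1/2}\sum_tV_{t-1}\otimes D_t+O_p(T^{-1/2}).$$

Every $\|V_{t-1}\|$ is at most $\omega_{T,n}=\sup_{|r-r'|\le1/n}\|W_T(r)-W_T(r')\|$. Applying (A.2) to $V_{t-1}\mathbf 1\{\|V_{t-1}\|\le\delta\}$ gives, for $\delta,\varepsilon>0$,

$$\mathbb P\Big\{\Big\|T^{-1/2}\sum_tV_{t-1}\otimes D_t\Big\|>\varepsilon\Big\}\le\mathbb P\{\omega_{T,n}>\delta\}+\delta^2\varepsilon^{-2}\|D_0\|_2^2.$$

Because $W$ has continuous paths, the right side vanishes on letting $T\to\infty$, then $n\to\infty$, then $\delta\to0$. Moreover, $(W_T,R_n(W_T))\Rightarrow(W,R_n(W))$ for each $n$, and $R_n(W)$ converges in $L^2$ to the Itô integral. The approximation principle yields

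$$(W_T,N_T)\Rightarrow\Big(W,\int_0^1W\otimes dW\Big).\tag{B.4}$$

Let $S_{t,\mathbf x}$ and $W_{T,\mathbf x}$ denote $\mathbb R^d$-components. Then $\tilde{\mathbf x}_t=S_{t,\mathbf x}+\sqrt T\,c_T$, where

$$c_T=T^{-1/2}(\mathbf x_0-\iota\bar{\mathbf x}_T)=-\iota\int_0^1W_{T,\mathbf x}\,dr+o_p(1).$$

In particular, $A_T=T^{-1}\sum_tS_{t,\mathbf x}\otimes Z_t+c_T\otimes W_T(1)$. The joint limit now follows from (B.3), (B.4), and continuous mapping.

If $Jv=0$, then $\langle W_{\mathbf x}(r),v\rangle$ is constant in $r$ and hence zero. The vectors $W_{\mathbf x}(i/d)$, $i=1,\dots,d$, span $\mathbb R^d$ almost surely, so $v=0$. The residual bound follows from (B.2), since $\bar U_T=O_p(T^{-1/2})$, $A_{T,U}J_T^{-1}=O_p(1)$, and $\max_t\|\tilde{\mathbf x}_t\|=O_p(\sqrt T)$. ∎

**Proposition 2** (Kernel weights). *Under Assumption A.1, $\hat\Omega^+\to_p\Omega^+$, $\hat\Omega\to_p\Omega$, and $\operatorname{tr}\hat\Omega\to_p\operatorname{tr}\Omega$.*

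*Proof.* Let $e_T=\max_t\|\check Z_t-Z_t\|$. By Proposition 1, replacing $\check Z_t$ with $Z_t$ changes either estimator in trace norm by at most

$$(2h+1)\Big(2e_T\,T^{-1}\sum_t\|Z_t\|+e_T^2\Big)=O_p(h/\sqrt T)=o_p(1).$$

We may therefore make this replacement. Then $\hat\Omega^+$ is the left side of Lemma 1 with $X_t=\sum_{s=1}^tk_{t+1-s}Z_s$. Since $k_0=1$,

$$\Delta X_t-Z_t=\sum_{s=1}^t(k_{t+1-s}-k_{t-s})Z_s.$$

At most $h+1$ coefficients are nonzero, and each is $O(1/h)$. By (A.3), $\max_t\|\Delta X_t-Z_t\|_2=O(h^{-1/2})$, so the lemma applies. As $\|X_t\|_4\le h\|Z_0\|_4$, (A.2) gives

$$\mathbb E\Big\|\frac1T\sum_tX_{t-1}\otimes D_t\Big\|^2\le\frac{h^2}{T}\|Z_0\|_4^2\|D_0\|_4^2\to0.$$

Hence $\hat\Omega^+\to_p\Omega^+$.

This calculation, including Lemma 1 and (A.2), uses only that $\otimes$ is a bilinear map into a Hilbert space with $\|a\otimes b\|\le\|a\|\|b\|$. It therefore applies equally to $\langle a,b\rangle=\operatorname{tr}(a\otimes b)$, and gives $\operatorname{tr}\hat\Omega^+\to_p\operatorname{tr}\Omega^+$. Both claims about $\hat\Omega$ follow from the identity $\hat\Omega=\hat\Omega^++(\hat\Omega^+)^*-T^{-1}\sum_tZ_t\otimes Z_t$ and the ergodic theorem. ∎

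**Theorem B.1** (Main theorem, first part). *Under Assumption A.1, for $\iota\in\{0,1\}$,*

$$T(\hat B-B)\Rightarrow\mathcal Z=\Big(\int_0^1\tilde W_{\mathbf x}\otimes dW_{U|\mathbf x}\Big)J^{-1}$$

*in Hilbert–Schmidt norm. The Brownian motion $W_{U|\mathbf x}$ has covariance $\Sigma$ and is independent of $W_{\mathbf x}$. In particular, $\|\hat B-B\|_{\rm op}=O_p(T^{-1})$, and $\langle T(\hat B-B)v,w\rangle\Rightarrow\langle\mathcal Zv,w\rangle$ for all $v\in\mathbb R^d$ and $w\in\mathcal H_Y$.*

*Proof.* Define $\Pi:\mathcal H\to\mathcal H_Y$ by $\Pi(x,u)=u-Lx$, and define $\hat\Pi$ likewise from $\hat L$. Substituting (B.1) into (2.1) and applying Propositions 1 and 2 gives

$$T(\hat B-B)=\hat\Pi\,(A_T-\hat\Omega^+_{Z\mathbf x})\,J_T^{-1}\Rightarrow\Pi\Big(\int_0^1\tilde W_{\mathbf x}\otimes dW\Big)J^{-1}=\mathcal Z.$$

The process $W_{U|\mathbf x}=\Pi W$ has covariance $\Pi\Omega\Pi^*=\Sigma$. Its cross-covariance with $W_{\mathbf x}$ is $\Pi\Omega_{Z\mathbf x}=0$, so these jointly Gaussian processes are independent. ∎

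**Remark 1.** Convergence of projections would not by itself give the rate. If $\{\phi_j\}$ is orthonormal and $j_T$ is uniform on $\{1,\dots,T\}$, every projection of $T^{1/4}\phi_{j_T}$ tends to zero in $L^2$, while the norm diverges. This is why Proposition 1 is proved in norm.

### B.2 Validity of the simulated approximation

Write $\mathbb E^*$ for expectation conditional on the sample.

**Theorem B.2** (Main theorem, second part). *Suppose that Assumption A.1 holds and $M=M_T\to\infty$, and let $\iota\in\{0,1\}$. The simulated paths and a copy of $(W_{\mathbf x},W_{U|\mathbf x})$ can be constructed on one probability space so that*

$$\|\hat W_{\mathbf x}-W_{\mathbf x}\|_\infty+\|\hat W_{U|\mathbf x}-W_{U|\mathbf x}\|_\infty\to_p0,\tag{B.5}$$

*and the same holds for the centered regressor paths. For every $v\in\mathbb R^d$, the conditional law of $\hat{\mathcal Z}v$ converges weakly in probability to the law of $\mathcal Zv$ in $\mathcal H_Y$. In particular, for every $w\in\mathcal H_Y$, the conditional law of $\langle\hat{\mathcal Z}v,w\rangle$ converges weakly in probability to the limit law of $\langle T(\hat B-B)v,w\rangle$.*

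*Proof.* The kernel is nonnegative definite, so $\hat\Omega$ and $\hat\Sigma=\hat\Pi\hat\Omega\hat\Pi^*$ are nonnegative. Proposition 2 gives $\hat\Sigma\to_p\Sigma$ and

$$\operatorname{tr}\hat\Sigma=\operatorname{tr}\hat\Omega-\operatorname{tr}(\hat\Omega_{\mathbf{xx}}+\hat\Omega_{\mathbf xU}\hat L)\to_p\operatorname{tr}\Sigma,$$

since the subtracted term is the trace of a $d\times d$ matrix. Truncation is negligible because $\|\hat\Sigma-\hat\Sigma_M\|_{\rm op}=\hat\lambda_{M+1}\le M^{-1}\operatorname{tr}\hat\Sigma$. The square root is a uniform limit of polynomials on bounded intervals, so $\|\hat\Sigma_M^{1/2}-\Sigma^{1/2}\|_{\rm op}\to_p0$.

Choose an orthonormal basis $\{v_j\}$ of $\mathcal H_Y$ with $\Sigma v_j=\lambda_jv_j$. Expand the squared Hilbert–Schmidt norm and keep only the first $n$ of the nonnegative cross terms:

$$\|\hat\Sigma_M^{1/2}-\Sigma^{1/2}\|^2\le\operatorname{tr}\hat\Sigma+\operatorname{tr}\Sigma-2\sum_{j\le n}\lambda_j^{1/2}\langle\hat\Sigma_M^{1/2}v_j,v_j\rangle\ \to_p\ 2\sum_{j>n}\lambda_j.\tag{B.6}$$

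As $n$ is arbitrary, the left side is $o_p(1)$.

Take a standard Brownian motion $\mathbf b$ in $\mathbb R^d$ and standard scalar Brownian motions $b_j$, independent of one another and of the sample. Set

$$W_{\mathbf x}=\Omega_{\mathbf{xx}}^{1/2}\mathbf b,\qquad \hat W_{\mathbf x}=\hat\Omega_{\mathbf{xx}}^{1/2}\mathbf b,\qquad W_{U|\mathbf x}=\sum_jb_j\Sigma^{1/2}v_j,\qquad \hat W_{U|\mathbf x}=\sum_jb_j\hat\Sigma_M^{1/2}v_j.$$

These paths have the required laws given the sample. The first term in (B.5) vanishes because $\hat\Omega_{\mathbf{xx}}\to_p\Omega_{\mathbf{xx}}$. For the second, Doob's inequality gives

$$\mathbb E^*\|\hat W_{U|\mathbf x}-W_{U|\mathbf x}\|_\infty^2\le4\|\hat\Sigma_M^{1/2}-\Sigma^{1/2}\|^2\to_p0.$$

Centering at most doubles a uniform distance. Hence the centered paths also converge, and $\hat J\to_pJ$.

Given $W_{\mathbf x}$, the integral $\mathcal Zv=\int_0^1\langle\tilde W_{\mathbf x},J^{-1}v\rangle\,dW_{U|\mathbf x}$ has a deterministic integrand. It is therefore centered Gaussian with covariance $\langle J^{-1}v,v\rangle\Sigma$. The same reasoning applies to $\hat{\mathcal Z}v$ given the sample and $\hat W_{\mathbf x}$. Thus the law of $\mathcal Zv$ and the conditional law of $\hat{\mathcal Z}v$ are those of

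$$\xi=\langle J^{-1}v,v\rangle^{1/2}W_{U|\mathbf x}(1)\qquad\text{and}\qquad\hat\xi=\langle\hat J^{-1}v,v\rangle^{1/2}\hat W_{U|\mathbf x}(1).$$

By (B.5), $\hat\xi\to_p\xi$, and $\xi$ is independent of the sample. Uniformly over $1$-Lipschitz functions $f$ bounded by one,

$$|\mathbb E^*f(\hat\xi)-\mathbb Ef(\xi)|\le\mathbb E^*\min\{2,\|\hat\xi-\xi\|\}\to_p0,$$

because the mean of this bound tends to zero. ∎

Theorems B.1 and B.2 contain Theorems E.1 and E.2 of NS when $\iota=0$, and their Theorems F.1 and F.2 when $\iota=1$. Their Assumptions E.1(iii), F.1(iii), E.2, and E.3 have not been used, nor has their restriction on the growth of $M$.

**Remark 2.** NS realize (B.5) by attaching the same scalar Brownian motion to $\hat v_j$ and $v_j$, with signs chosen so that $\langle\hat v_j,v_j\rangle\ge0$. Under their assumptions the eigenvalues are distinct, so each fixed eigenpair is consistent. Then (B.6), with cross terms $(\hat\lambda_j\lambda_j)^{1/2}\langle\hat v_j,v_j\rangle$, proves (B.5) for that coupling too.

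## C Testing between-cointegration

Proposition 1 also supplies the joint convergence that NS assume for their tests. What remains of their Theorem D.1 is their continuous-mapping argument, which we record for both values of $\iota$. Define

$$\hat{\mathcal K}=\frac1T\sum_t\Big(\sum_{s\le t}\check U_s\Big)\otimes\Big(\sum_{s\le t}\check U_s\Big),\qquad \hat{\mathcal V}=\frac1T\sum_t\check U_t\otimes\check U_t.$$

For nonnegative compact operators $K$ and $V$, let

$$\Phi(K,V)=\big(\Lambda_{\max}(K),\ \langle Kv,v\rangle/\Lambda_{\max}(V)\big),$$

where $\Lambda_{\max}$ is the largest eigenvalue and $v$ is a leading unit eigenvector of $V$. The test statistics are $(\hat{\mathcal T}_K,\hat{\mathcal T}_V)=\Phi(T^{-1}\hat{\mathcal K},\hat{\mathcal V})$. For a path $f$, write $[f]=\int_0^1f\otimes f\,dr$ and $\mathcal If(r)=\int_0^rf(u)\,du$.

**Theorem C.1.** *In each statement about $\hat{\mathcal T}_V$, assume that the second argument of $\Phi$ in the limit almost surely has a positive and simple largest eigenvalue.*

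*(i) Under Assumption A.1(i)–(ii), let $\mathcal R(r)=W_U(r)-\iota rW_U(1)-A_UJ^{-1}\mathcal I\tilde W_{\mathbf x}(r)$. Then*

$$(\hat{\mathcal T}_K,\hat{\mathcal T}_V)\Rightarrow\Phi\big([\mathcal R],\mathbb E[U_0\otimes U_0]\big).$$

*(ii) Suppose instead that $T^{-1/2}(\mathbf x_{\lfloor T\cdot\rfloor},U_{\lfloor T\cdot\rfloor})$ converges weakly to a Brownian motion $(W_{\mathbf x},W_V)$, where $W_{\mathbf x}$ has positive definite covariance. Suppose also that*

$$G=\tilde W_V-\Big(\int_0^1\tilde W_{\mathbf x}\otimes W_V\,dr\Big)J^{-1}\tilde W_{\mathbf x}$$

*is almost surely not the zero path. Then*

$$(T^{-2}\hat{\mathcal T}_K,\,T^{-1}\hat{\mathcal T}_V)\Rightarrow\Phi([\mathcal IG],[G]).$$

*Both limits are almost surely positive, so both statistics diverge in probability.*

*Proof.* The first coordinate of $\Phi$ is continuous. The second is continuous wherever $\Lambda_{\max}(V)$ is positive and simple.

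In case (i), (B.2) and Proposition 1 give $T^{-1/2}\sum_{s\le T\cdot}\check U_s\Rightarrow\mathcal R$, and hence $T^{-1}\hat{\mathcal K}\Rightarrow[\mathcal R]$. The residual bound and the ergodic theorem give $\hat{\mathcal V}\to_p\mathbb E[U_0\otimes U_0]$. In case (ii), (B.2) and continuous mapping give $T^{-1/2}\check U_{\lfloor T\cdot\rfloor}\Rightarrow G$, and hence $(T^{-3}\hat{\mathcal K},T^{-1}\hat{\mathcal V})\Rightarrow([\mathcal IG],[G])$. Applying $\Phi$ yields the stated limits.

Finally, let $v$ be a leading eigenvector of $[G]\neq0$. The continuous function $\langle G,v\rangle$ is not identically zero, so neither is its primitive. Thus $\langle[\mathcal IG]v,v\rangle>0$, which makes both limits in (ii) positive. ∎
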